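# (Agnostic) PAC Learnability of Predicate Rewrite Systems: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicate rewrite systems are the grammars that define hypothesis languages for learning in higher-order logic. Ng suspected that decision lists over such predicates may be the largest efficiently PAC learnable class. This paper turns that suspicion into a classification theorem. We consider every grammar that treats its attributes uniformly and is built from boolean connectives, polynomial-time quantifiers over sets and multisets, and finite-state folds over lists, nested in any way. Such a language is efficiently learnable from statistical queries if and only if it consists of decision lists over polynomially many efficiently computable features. With the connectives ∧, ∨ and ¬, the same condition characterizes efficient PAC learnability. With arbitrary connectives on sets and multisets, a linear-algebraic generalization of decision lists takes their place. Efficient agnostic learning is possible only for languages of polynomial size. The first result is unconditional. The hardness halves of the others assume that juntas are hard to learn or, for finite-state quantifiers, that learning with errors is subexponentially hard.

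## 1 Introduction

Learnability in Inductive Logic Programming has mostly been settled one hypothesis language at a time; see [7] for a survey. The user of a learning system, however, writes down a grammar [6], or in Lloyd's higher-order setting [17] a predicate rewrite system, and wants to know whether *that* language can be learned. Ng [19] showed that Rivest's algorithm [21] learns decision lists over a finite rewrite system in time polynomial in the number of its predicates. He proposed `foldr` as a way of bringing in recursion, and he suspected that little or nothing beyond decision lists is efficiently learnable. Most rewrite systems generate exponentially many predicates, however, and for these the question was left open.

We answer it for a broad family of rewrite systems (Theorem 7). The central result is a dichotomy. A grammar over ∧, ∨, ¬, set quantifiers and finite-state folds either simulates every boolean function of finitely many unknown attributes, or can be compiled into decision lists over polynomially many features. Adding exclusive-or to a language of sets and multisets requires just one more algorithm.

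The closest earlier classification is Dalmau's [8], recently completed and extended to other learning models by ten Cate [5]; see also [2]. It concerns the class of *all* propositional formulas over a given basis. Those classes are closed under substitution, so decision lists and decision trees are not among them, and their individuals have no structure. Other work treats grammars but studies the decidability of fitting [15], or treats particular constructions such as multiple-instance learning [1, 22] and programs over monoids [9]. We know of no earlier classification over all grammars, even in the propositional case.

The setting is described in §2. We state and prove the classification in §3 and discuss its scope in §4.

## 2 Learning in Higher-order Logic

### 2.1 Representation of Individuals

Write $\Omega=\{0,1\}$. For each $n\ge1$, individuals are the finite terms of type

$$Rec=\Omega^n\times(List\ Rec)^n .$$

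The $i$-th boolean attribute is read by $att_i$ and the $i$-th list attribute by $proj_i$. A boolean attribute may stand for any precomputed test, such as the make of a key being Abloy.

A set or multiset is a list whose order is ignored, and a nested tuple is a list of length one. Repeated elements in our constructions can be made distinct using spare attributes, so the difference between sets and multisets will not matter. Equal subterms may be shared, and the size of an individual is that of its shared representation.

### 2.2 Predicate Construction

**Definition 1.** Given predicates $p_1,\dots,p_r$ with $r\ge0$, the *profile* of $x$ is $(p_1(x),\dots,p_r(x))$. A *connective* is a function $g:\Omega^r\to\Omega$, and $(g\,p_1\dots p_r)$ applies $g$ to the profile of its argument. It is *unate* if it is nondecreasing or nonincreasing in each variable. An *aggregator* is a function $Q:(\Omega^r)^*\to\Omega$, and $(Q\,p_1\dots p_r)$ applies $Q$ to the word of profiles of the elements of a list. It is *symmetric* if it is polynomial-time computable and ignores the order of the letters. It is *finite-state* if $Q^{-1}(1)$ is regular.

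*Example 2.* The transformation $setExists_1$ is symmetric. So are "most elements satisfying $p_1$ satisfy $p_2$" and "a prime number of elements satisfy $p_1$". A `foldr` with a finite accumulator is finite-state. An instance is "the first element satisfying $p_1$ satisfies $p_2$".

**Definition 3.** A *rewrite system* $\rightarrowtail$ has finitely many nonterminals, one of them initial, and finitely many rewrites of the forms

$$N\rightarrowtail att_i,\qquad N\rightarrowtail g\,N_1\dots N_r,\qquad N\rightarrowtail proj_i\circ(Q\,N_1\dots N_r).$$

Here $g$ is a connective and $Q$ is a symmetric or finite-state aggregator. Each use of a rewrite may choose any $i\le n$. The class of predicates derivable from $N$ is $S_N$, and $S_\rightarrowtail$ is that of the initial nonterminal.

Composition is written left to right, as in [19], and nonterminals play the part of heads such as $top$. Nested bodies are handled with auxiliary nonterminals. The system is fixed while $n$ grows.

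*Example 4.* If $A$ generates the literals, then $D\rightarrowtail0\mid1\mid A\vee D\mid A\wedge D$ generates decision lists. The system

$$B\rightarrowtail proj_i\circ(setExists_1\ C),\qquad C\rightarrowtail att_i\mid C\wedge C$$

is the Keys language of [19] with conjunctions of any length.

## 3 PAC Learnability of Rewrite Systems

We state the theorem in §3.1. The algorithms are in §3.2 and the reductions in §3.3. In §3.4–§3.6 we show that whenever the reductions fail, the algorithms apply. The pieces are assembled in §3.7, and §3.8 shows that some restriction on aggregators is needed.

### 3.1 The Classification

A learner is *efficient* if it runs in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the sizes of the examples and the target. In the agnostic setting, the target is the predicate that the learner competes with. The distribution is arbitrary, and any efficiently evaluable hypothesis may be output. A *statistical query* (SQ) learner sees only expectations, up to an inverse-polynomial tolerance. Such learners tolerate random label noise [12].

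**Definition 5.** A *feature family* consists of polynomially many (in $n$) predicates, uniformly computable in polynomial time. A class is *small* if it is contained in a feature family. It is a *decision-list class* if all its members are 1-decision lists over a single feature family.

**Definition 6.** A *test space* for a class assigns to each member $p$ a subspace $U_p\subseteq\mathbb F_2^D$, where $D$ is polynomial in $n$. A *test* is a vector $v$, and it *fires* if $v\notin U_p$. The class is a *span-list class* if a polynomial-time algorithm, given only $x$, outputs a list

$$(v_1,b_1),\dots,(v_m,b_m),\ b_{m+1}$$

such that, for every member $p$, we have $p(x)=b_j$ for the first $v_j$ that fires, with $j=m+1$ if none does. The representation is *plain* if every test is a unit vector and every $U_p$ is spanned by unit vectors.

We use one of two hardness assumptions.

**(J)** There is no constant $C$ such that, for every $k$ and $f:\Omega^k\to\Omega$, the juntas $y\mapsto f(y_{i_1},\dots,y_{i_k})$ on $\Omega^m$ can be PAC learned with $\epsilon=\delta=1/10$ in time $O_f(m^C)$.

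**(L)** Regev's public-key scheme [20], in dimension $d$ with polynomial modulus, cannot be broken in time $2^{O(\sqrt d\log d)}$. The inverse-polynomial noise rate is chosen so that almost every key decrypts without error.

Known algorithms for general $k$-juntas take time $m^{\Omega(k)}$, even under the uniform distribution; see [18]. Assumption (L) follows from the same time bound for decisional learning with errors.

**Theorem 7.** *Let $\rightarrowtail$ be a rewrite system.*

*(a) $S_\rightarrowtail$ is efficiently SQ learnable iff it is a decision-list class.*

*(b) If all connectives are unate, $S_\rightarrowtail$ is efficiently PAC learnable iff it is a decision-list class.*

*(c) If all aggregators are symmetric, $S_\rightarrowtail$ is efficiently PAC learnable iff it is a span-list class.*

*(d) $S_\rightarrowtail$ is efficiently agnostic PAC learnable iff it is small.*

*Part (a) and the "if" directions are unconditional. The remaining directions hold under (J). They also hold under (L) when all aggregators are finite-state.*

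Throughout, "bounded" means bounded by a constant depending only on the rewrite system.

### 3.2 Span Lists

The following learner is a relative of Rivest's and of the nested-differences algorithm of [10].

**Proposition 8.** *Every span-list class is efficiently PAC learnable. Every plain span-list class is a decision-list class.*

*Proof.* Maintain a subspace $W\subseteq U_p$, initially zero. Predict $b_j$ for the first $v_j\notin W$, or $b_{m+1}$ if there is none. The tests passed over do not fire. So after a mistake we know that $j\le m$ and $v_j\in U_p$, and we add $v_j$ to $W$. There are at most $D$ mistakes, which yields a PAC learner [16].

In the plain case, delete repeated tests so that $m\le D$. Let $f_{j,i,b}(x)$ say that the $j$-th entry of the list for $x$ is $(\mathbf e_i,b)$. Take the rules $(f_{j,i,b},b)$ with $\mathbf e_i\notin U_p$ in increasing order of $j$, and finish by testing the feature $b_{m+1}$. This decision list computes $p$. □

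**Definition 9.** A class is *open* if it has a test space and we can compute from $x$, in polynomial time, tests such that $p(x)=1$ iff one of them fires. It is *closed* if its negations form an open class. It is *linear* if $p(x)=\langle u_p,v_x\rangle$ in $\mathbb F_2^D$, with $v_x$ computable in polynomial time. A linear representation is *plain* if each $u_p$ is a unit vector.

Thus plain linear classes are exactly the small ones. Linear classes are open and closed, and open and closed classes are span-list classes. These implications preserve plainness.

Test spaces can be combined in the following ways.

- Direct sums give access to the tests of several predicates attached to $p$, and to a test that always fires.
- For any index $\iota(p)$ of polynomial range, we can add a summand in which $\mathbf e_{\iota(p)}$ is the only unit vector that fires.
- For a test space in $V$ and a constant $c$, take the kernel of $V^{\otimes c}\to(V/U_p)^{\otimes c}$. Then $v_1\otimes\dots\otimes v_c$ fires iff every $v_i$ does.
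- For a vector $u_p$ of polynomial length, we can add the space of polynomials of a fixed degree, taking as subspace those that vanish at $u_p$. An equation of bounded degree in $u_p$ then becomes a test.

All but the last preserve plainness.

An *open condition* is a polynomially long disjunction of bounded conjunctions of tests. A *query* submits a list of open conditions and receives the position of the first true one, if there is one. A single query can find $\iota(p)$, or evaluate a span-list predicate at a given individual.

**Proposition 10.**

1. *If $p(x)$ is equivalent to an open condition computable from $x$ in polynomial time, the class is open.*
2. *If $p(x)$ can be computed in polynomial time with boundedly many adaptive queries, the class is a span-list class.*
3. *Disjunctions of any length over an open class form an open class.*
4. *Lists "if $t_1$ then $o_1$, else if $t_2$ then $o_2$, …, else $o$" of any length form a span-list class, provided the $t_i$ come from an open class and the outputs from a span-list class.*
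5. *Each of the four kinds of class is closed under finite unions.*
6. *Sums modulo 2 of any length over a linear class form a linear class. A class is also linear if $p(x)=F_x(u_p)$ for a polynomial $F_x$ of bounded degree computable from $x$ in polynomial time.*

*Parts 1–5 preserve plainness.*

*Proof.* Tensor products give part 1. They also let us regard each query as a list of single tests.

For part 2, enumerate the polynomially many sequences of answers in lexicographic order, treating "none" as a final test that always fires. For each sequence, output the tensor product of the selected tests and the value that the (clocked) algorithm returns. The true sequence fires. An earlier sequence does not, because at its first deviation it selects a test that does not fire.

For part 3, intersect the subspaces of the disjuncts.

For part 4, delete every $t_i$ with $U_{t_i}\supseteq\bigcap_{j<i}U_{t_j}$, since it is never the first true test. At most $D$ tests remain. Give each position and each output its own summand. One query finds the first true test and another evaluates its output.

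For part 5, use an index naming the class, or pad with zeros in the linear case. For part 6, add the vectors $u_p$, or replace $u_p$ by its vector of monomials. □

### 3.3 Expressible Functions

We first simplify the system. Delete nonterminals that generate nothing. If a nonterminal generates only constant functions, substitute each available constant for it. Drop arguments on which a connective or aggregator does not depend, turn constant aggregators into connectives, and delete unreachable nonterminals. Finally, use the identity connective to give each attribute rewrite and each aggregator rewrite a nonterminal of its own.

These steps preserve the class and the hypotheses of Theorem 7, and they change predicate sizes by at most a constant factor. Leaving aside the trivial case where $S_\rightarrowtail$ contains only constants, every nonterminal now generates a nonconstant predicate.

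**Definition 11.** A *skeleton* is a derivation whose attribute indices are left blank. Each blank $\lambda$ has an *owner* $o(\lambda)\in\{1,\dots,k\}$ and two attributes $(\lambda,0),(\lambda,1)$ used by no other blank. For $z\in\Omega^k$, the predicate $t_z$ fills each blank $\lambda$ of the skeleton $t$ with $(\lambda,z_{o(\lambda)})$. We say that $t$ *expresses* $f:\Omega^k\to\Omega$ if some individual $x$ has $t_z(x)=f(z)$ for all $z$.

Write $E(t)$ for the set of these functions, and $E(N)$ for the union over all skeletons of $N$. The set of *flags* $\Phi(N)\subseteq\{\vee,\wedge,\oplus\}$ contains an operation $*$ if $z_1*\dots*z_k\in E(N)$ for every $k$. We call $N$ *universal* if $E(N)$ contains every boolean function.

**Proposition 12.**

1. *$E(t)$ is closed under replacing $z_j$ by $\neg z_j$, $0$ or $1$.*
2. *For each $j$, every nonterminal has a skeleton expressing all four functions of $z_j$.*
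3. *Given skeletons $t_1,\dots,t_r$ with disjoint blanks and functions $f_i\in E(t_i)$, some individual has profile $(f_1(z),\dots,f_r(z))$ for all $z$.*
4. *If $N'$ is an argument in a rewrite of $N$, every skeleton $t'$ of $N'$ extends to a skeleton of $N$ expressing all members of $E(t')$, or all their negations. The sign does not depend on $t'$.*

*Proof.* For part 1, swap or overwrite the two attributes of each blank owned by $j$, throughout $x$.

For part 2, take a predicate $p$ with $p(x_0)=0$ and $p(x_1)=1$, and give all its blanks to $j$. Throughout $x_0$ and $x_1$, copy the attribute that $p$ reads at $\lambda$ into both attributes of $\lambda$. Then let $x$ take its top-level attributes $(\lambda,b)$ from $x_b$. This expresses $z_j$, and part 1 gives the rest.

For part 3, take the top-level attributes of $t_i$ from a witness for $f_i$.

For part 4, choose a profile or word at which changing this argument, in one position, changes the output. Hold all other entries constant using parts 1–3. □

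By part 1, a flag supplies a *single* skeleton expressing all disjunctions of literals in $z$, all conjunctions of literals, or all affine functions, respectively. By part 4, flags and universality pass from arguments to heads, possibly with ∨ and ∧ exchanged.

**Proposition 13.** *If $\oplus\in\Phi(N)$, then $S_N$ is not efficiently SQ learnable. Under (J), it is not efficiently PAC learnable if $N$ is universal, and not efficiently agnostic PAC learnable if $\Phi(N)\neq\emptyset$.*

*Proof.* Let $t$ express $f$ at $x$. For $y\in\Omega^m$, form $x^y$ by giving each record in $x$ new attributes $[\lambda,i]$, for $i\le m$, that hold the value of $(\lambda,y_i)$. This has $O_f(m)$ attributes and size $O_f(m\log m)$. The predicate filling each $\lambda$ with $[\lambda,i_{o(\lambda)}]$ takes the value $f(y_{i_1},\dots,y_{i_k})$ at $x^y$. So learning these juntas reduces to learning $S_N$, with an exponent independent of $f$. This proves the PAC claim.

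The $\binom mk$ parities of $k$ variables are uncorrelated under the uniform distribution. By [3], learning them needs $m^{\Omega(k)}$ statistical queries or tolerance $m^{-\Omega(k)}$. As $k$ is arbitrary, the SQ claim follows.

For the agnostic claim we argue as in [13]. Add negated and constant variables to $y$, and complement the labels if the flag is ∨. The reduction then gives an agnostic learner for conjunctions of at most $k$ literals, or for parities of at most $k$ literals. In $\pm1$ notation, a $k$-junta is a linear combination of functions of either kind, with coefficients of total absolute value at most $2^k$. Under any distribution, one such function therefore has correlation at least $2^{-k}$ with the junta or its negation. Running the learner on both with $\epsilon=2^{-k-2}$ gives a weak learner. Boosting [23] then contradicts (J). □

Call $N$ *tame* if $S_N$ is a span-list class that is

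- open if $\wedge\notin\Phi(N)$,
- closed if $\vee\notin\Phi(N)$, and
- linear if both flags are missing,

with all these representations plain if $\oplus\notin\Phi(N)$. We now work up the grammar, showing that nonterminals that are not universal are tame.

### 3.4 Connectives and Symmetric Aggregators

Fix a rewrite with tame arguments $N_1,\dots,N_r$, regarded as the only rewrite of a nonterminal $R$.

For profiles, write $a\succeq a'$ if, wherever they differ, either $a_i=1$ and $\vee\in\Phi(N_i)$, or $a_i=0$ and $\wedge\in\Phi(N_i)$. This is a preorder. Replacing $a$ by $a'$ is called *lowering*.

The *base* $a^\circ$ has $i$-th coordinate $0$ if $\vee\in\Phi(N_i)$, otherwise $1$ if $\wedge\in\Phi(N_i)$, and otherwise $a_i$. Thus $a\succeq a^\circ$, and lowering does not change the base. Two facts connect this order to algorithms and to reductions.

**(F1)** "The profile of $x$ is $\succeq a'$" is an open condition. Each coordinate imposes either nothing, or that an open predicate is true, or that a closed one is false, or that a linear one has a given value.

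**(F2)** If $a\succeq a'$, then one choice of skeletons for the $N_i$ expresses every constant profile and, for each $z^*\in\Omega^k$, the profile that equals $a'$ at $z=z^*$ and $a$ elsewhere. Use a disjunction of literals in coordinates going from 1 to 0, and a conjunction in coordinates going from 0 to 1.

**Proposition 14.** *For any $h:\Omega^r\to\Omega$, the predicates $(h\,p_1\dots p_r)$ with $p_i\in S_{N_i}$ form a span-list class. The class is open if $h(a)\ge h(a')$ whenever $a\succeq a'$, and otherwise its skeletons express all conjunctions. The dual statement also holds. The class is linear if $h(a)=h(a')$ whenever $a\succeq a'$. All representations are plain if no argument has the flag ⊕.*

*Proof.* The profile can be read with $r$ queries. Under the stated inequality, $h=1$ iff the profile is $\succeq$ some member of $h^{-1}(1)$, which is an open condition by (F1). If instead $h(a)<h(a')$, then (F2) expresses conjunctions. In the case of equality, $h$ depends only on linear arguments. We then use Proposition 10(6), or smallness if those arguments lack ⊕. □

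In particular, $R$ is tame when its rewrite uses a connective.

For an aggregator, let $\iota(p)$ record the list attribute and the features chosen for the arguments without flags. These arguments are small, so $\iota$ has polynomial range. We may treat $\iota$ as known: an algorithm can query it, and an open condition or polynomial can branch over its values.

**Proposition 15.** *If the rewrite uses a symmetric aggregator $Q$ and $R$ is not universal, then $R$ is tame. The representations are plain if no argument has the flag ⊕.*

*Proof.* Regard $Q$ as a function of the vector $c$ that counts the elements of each profile. Write $a\sim a'$ if the profiles differ only in coordinates with $\Phi(N_i)=\{\oplus\}$. Put $\Delta=\mathbf e_{a'}-\mathbf e_a$, $P=2^{k-1}$ and $K=2P^2$. We claim that for all large $k$:

(i) $Q(c)=Q(c+\Delta)$ if $a\succeq a'$ and $c_a\ge K$;

(ii) $Q(c)=Q(c+P\Delta)$ if $a\sim a'$ and $c_a,c_{a'}\ge K$.

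If $\wedge\notin\Phi(R)$, we claim in addition:

(iii) $Q(c)\ge Q(c+\Delta)$ if $a\succeq a'$ and $c_a\ge1$;

(iv) $Q(c)\le Q(c+P\Delta)$ if $a\sim a'$ and $c_a\ge2P$.

By (F2), one element can change $c$ into $c+\Delta$ at a single chosen point $z^*$. Using up to $2^k\le K$ such elements, a failure of (i) expresses every function of $k$ variables. Using one element, a failure of (iii) expresses conjunctions of every length.

For $a\sim a'$, take one element for each $u\in\mathbb F_2^k$, with profile $a'$ if $\langle u,z+z^*\rangle=0$ and profile $a$ otherwise. This packet has $2P$ elements of profile $a'$ at $z=z^*$. At every other point it has $P$ elements of each profile. Using up to $2^k$ packets, a failure of (ii) expresses every function of $k$ variables. One packet placed in $c+P\Delta$, with $a$ and $a'$ exchanged, turns a failure of (iv) into a conjunction of length $k$.

Each property therefore holds for some $k$. It then holds for $k+1$, since a move of $2P$ elements consists of two moves of $P$. This proves the claims, and we fix $k$.

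A *group* consists of the profiles with given values in the coordinates without flags. As $\iota$ is known, so is the number of elements in each group. Only polynomially many count vectors have these totals, and we call them *possible*.

By Lucas' theorem, the $j$-th binary digit of a sum of bits is their elementary symmetric polynomial of degree $2^j$ over $\mathbb F_2$. Hence the number of elements with a given base, modulo a fixed power of two, is given by polynomials of bounded degree in the linear arguments. If no argument has ⊕, these numbers are simply the group totals, so everything below remains plain.

*The general case.* For each profile $a$, select the first $2^{r+1}K$ elements whose profile is $\succeq a$, or all of them if there are fewer. Read the profiles of the selected elements. This takes boundedly many queries.

We show that unselected elements can be lowered to their bases, one at a time, without changing $Q$. Suppose one has profile $a$. Then some $b\succeq a$ occurs at least $2K$ times among the selected elements. Let $c$ and $c'$ be the counts before and after lowering, and put $\Gamma=K(\mathbf e_a-\mathbf e_b)$. By (i),

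$$Q(c)=Q(c+\Gamma)=Q(c'+\Gamma)=Q(c').$$

Let $m_\sigma$ be the number of unselected elements with base $\sigma$. Boundedly many further queries find all $\min(m_\sigma,K)$ and all $m_\sigma\bmod P$. Any two candidates for $(m_\sigma)$ with these data and the right group totals are connected by moves of type (ii). We find one candidate by enumeration and evaluate $Q$. By Proposition 10(2), $S_R$ is a span-list class.

*The case $\wedge\notin\Phi(R)$.* Consider the possible vectors $c$ with $Q(c)=1$ and $c_a\le K$ for every profile $a\ne a^\circ$. For each, let $\mu=\min(c,K)$ coordinatewise, and let $T_c$ be the following open condition:

- the members of the multiset $\mu$ can be obtained by lowering distinct elements of the list; and
- for each base, the number of elements having that base agrees with the corresponding number in $c$ modulo $P$.

If the true count vector $c^*$ is accepted, then lowering its excess elements by (i) gives such a $c$, and $T_c$ holds.

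Conversely, suppose $T_c$ holds. Lower the witnesses to $\mu$ and all other elements to their bases, obtaining $c'$. By (iii), $Q(c^*)\ge Q(c')$. Both $c$ and $c'$ consist of $\mu$ plus base profiles. They agree modulo $P$ and have the same group totals. So we can pass from $c$ to $c'$ by moving $P$ elements at a time between bases of one group. A source $\sigma$ satisfies $c_\sigma>c'_\sigma\ge\mu_\sigma$, which forces $\mu_\sigma=K\ge2P$. Thus (iv) applies at every step, and $Q(c')\ge Q(c)=1$.

The disjunction of the $T_c$ therefore shows that $S_R$ is open. If $\vee\notin\Phi(R)$, apply the same argument to $\neg Q$.

*The case where both flags are missing.* All arguments are now linear, and for large $k$ equality holds in (iv). In each group with at least $3P\cdot2^r$ elements, designate a profile $a_0$. Some profile of the group has count at least $3P$, so at most one move ensures $c_{a_0}\ge P$. After that, any other profile of the group with count at least $P$ can give $P$ elements to $a_0$, because (iv) covers the reverse move. This leads to a normal form determined by the group total and the residues modulo $P$.

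In smaller groups, the residues modulo $2^{r+2}P$ determine the counts themselves. Hence $Q$ is determined, among possible vectors, by these residues, and Proposition 10(6) applies. If no argument has ⊕, all arguments are small and so is $S_R$. □

### 3.5 Folds

We use Simon's theorem [24]. For any morphism into a finite monoid $M$, every nonempty word has a factorization tree of height at most $9|M|$ whose leaves are its letters. Each inner node either has two children or has children that all map to the same idempotent. Such a tree can be found in polynomial time by dynamic programming.

**Proposition 16.** *If the rewrite uses a finite-state aggregator $Q$, no argument has the flag ⊕, and $R$ is not universal, then $R$ is tame, with plain representations.*

*Proof.* Let $\eta$ be the syntactic morphism of $Q$, with finite monoid $M$. Extend $\succeq$ and bases to words letter by letter. Let $w$ be the word of profiles. Its base $w^\circ$ is known from $\iota$.

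*Step 1: if $\eta(u)=e$ is idempotent and $u\succeq u'$, then $e\,\eta(u')\,e=e$.*

Suppose first that $u$ and $u'$ differ in one letter. If the identity fails, there are words $s,t$ with $Q(suu'ut)\ne Q(sut)$. In $su^{2^k+2}t$, assign one inner copy of $u$ to each $z^*\in\Omega^k$. By (F2), we may choose for each $z^*$ whether that copy becomes $u'$ at $z=z^*$. This makes $R$ universal, a contradiction.

In general, lower one letter at a time, through words $u=u_0,u_1,\dots$. If $e\,\eta(u_j)\,e=e$, apply the one-letter case to $uu_ju$ and $uu_{j+1}u$.

*Step 2: there is a constant $H$ such that, whenever a word is cut into $H$ pieces, one of them is idle.* Here a piece is *idle* if no lowering inside it changes the value of the whole word under $\eta$.

Colour each pair of cut points by the value of the factor between them. For large $H$, Ramsey's theorem gives four points all of whose pairs have the same colour $e$. Then $e$ is idempotent. By Step 1, every piece between the two middle points is idle.

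*Step 3: let $L(u)=\{\eta(u'):u\succeq u'\}$. For a factor $u$ of $w$ at given positions and $\tau\in M$, the statement $\tau\in L(u)$ is an open condition.*

If a witness $u'$ has at least $H$ letters that are not bases, cut it into $H$ pieces, each containing such a letter, and lower an idle piece to its base. So there is a witness with fewer than $H$ such letters. There are polynomially many candidates, and (F1) tests each one.

If $\wedge\notin\Phi(R)$, then by (F2) lowering a letter never increases $Q$. Hence $Q(w)=1$ iff $L(w)$ contains an accepting element, and $S_R$ is open. The closed case is dual. If both flags are missing, all arguments are small and so is $S_R$.

*Step 4: $\eta(w)$ can be computed with boundedly many queries.*

Take a factorization tree of $w^\circ$ and argue by induction on its height. Leaves and binary nodes are immediate. Any other node divides its part of $w$ into blocks whose bases all have the same idempotent value $e$. By induction we can evaluate any one block.

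For a nonempty interval $I$ of blocks, let $w_I$ be the corresponding factor and put $Z(I)=eL(w_I)e$. If $J\subseteq I$ then $Z(J)\subseteq Z(I)$, since the extra blocks can be lowered to their bases. We compute $\eta(w_I)$ by an inner induction on $|Z(I)|$.

First find $Z=Z(I)$ using Step 3. Then repeatedly cut off the shortest nonempty prefix $J$ with $Z(J)=Z$. One query finds it, since $Z(J)\supseteq Z$ is an open condition. Without its last block, $J$ is empty or has a smaller set, so we can compute $\eta(w_J)$. Cut off $3H$ such pieces from the left, and then, symmetrically, $3H$ from the right. If at some point no piece can be cut, the remainder is empty or has a smaller set, and we are done.

Otherwise $w_I=\alpha v\beta$, where $\eta(\alpha)$ and $\eta(\beta)$ are known. We may assume that $v$ is nonempty, and we claim that

$$\eta(w_I)=\eta(\alpha)\,e\,\eta(\beta).$$

Lowering the second of three consecutive pieces to its base shows that $ZZ\subseteq Z$. Group the pieces of $\alpha$ into $H$ triples. By Step 2, $\alpha=\alpha_1\gamma\alpha_2$ with $\gamma$ an idle triple. Lowering the outer pieces of $\gamma$ to their bases shows that $L(\gamma)\supseteq Z$. Therefore

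$$\eta(\alpha)=\eta(\alpha_1)\,s\,\eta(\alpha_2)\quad\text{for every }s\in Z.$$

In the same way, $\eta(\beta)=\eta(\beta_1)\,s'\,\eta(\beta_2)$ for every $s'\in Z$.

The elements $t=e\,\eta(\alpha_2v\beta_1)\,e$ and $t'=e\,\eta(\alpha_2)\,e\,\eta(\beta_1)\,e$ lie in $Z$. The two sides of the claim equal

$$\eta(\alpha_1)\,s_1ts'\,\eta(\beta_2)\qquad\text{and}\qquad\eta(\alpha_1)\,s_2t's'\,\eta(\beta_2),$$

for any $s_1,s_2,s'\in Z$. Choose $s'$ to minimize $|Zs'|$. Then $Zts'=Zs'=Zt's'$, so we can choose $s_1,s_2$ with $s_1ts'=s_2t's'$. This proves the claim.

Both inductions have bounded depth and bounded branching. Proposition 10(2) completes the proof. □

### 3.6 Recursive Rewrites

Draw an edge from each nonterminal to the arguments of its rewrites. Let $\mathcal C$ be a strongly connected component that contains a cycle. An argument of a rewrite of $\mathcal C$ is *inner* if it lies in $\mathcal C$, and *outer* otherwise.

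**Proposition 17.** *If all outer arguments are tame and no member of $\mathcal C$ is universal, then all members of $\mathcal C$ are tame. Their representations are plain provided that*

*(∗) no outer argument has the flag ⊕, and each connective is unate in its inner arguments.*

*Proof.* Suppose an aggregator rewrite of $N\in\mathcal C$ has an inner argument $N'$. If a skeleton of $N$ expresses all functions of $z_1,\dots,z_j$, then by Proposition 12(4) so does a skeleton of $N'$. Put the latter under the aggregator, and give the blank of $proj$ to owner $j+1$. The two attributes of this blank can hold different lists, so the new skeleton expresses all functions of $z_1,\dots,z_{j+1}$. By induction $N$ is universal. Hence all rewrites of $\mathcal C$ use connectives.

Give an inner edge the sign $+$ if some setting of the other arguments turns the connective into the identity, and the sign $-$ if some setting turns it into negation. An edge may have both signs.

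If some closed walk has negative sign, then all the sets $E(N)$, for $N\in\mathcal C$, are equal and closed under negation. Call this case *unbalanced*. Otherwise we can replace some members of $\mathcal C$ by their negations, adjusting the connectives, so that all edges are positive. The sets $E(N)$ are then equal, and every connective is nondecreasing in its inner arguments. This replacement does not affect what we have to prove.

Let $E$ and $\Phi$ be the common set of functions and the common flags. By Proposition 12(3), $E$ is closed under every rewrite.

We can switch the other arguments of a connective between any two settings according to a literal $\ell$. Consider the resulting functions of one inner argument. If some setting gives the constant 0, then $E$ is closed under $f\mapsto f\wedge\ell$, so $\wedge\in\Phi$. Likewise, the constant 1 gives $\vee\in\Phi$. If both the identity and negation occur, then $\oplus\in\Phi$. In particular, $\oplus\notin\Phi$ implies (∗).

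*Case 1: exactly one of ∨, ∧ lies in $\Phi$,* say ∨. The component is balanced, and no setting gives the constant 0. So every connective is the disjunction of its inner arguments and a function $h$ of its outer arguments. Every predicate is therefore a disjunction of terms $(h\,p_1\dots p_s)$. Whatever these terms express lies in $E$, so they form an open class by Proposition 14. Now apply Proposition 10(3).

*Case 2: neither lies in $\Phi$.* No setting gives a constant. So every connective is the sum modulo 2 of its inner arguments and a function $h$ of its outer arguments. The terms $(h\,p_1\dots p_s)$ are linear by Proposition 14, and so are their sums. Under (∗), a connective with an inner argument must be the identity or negation. Each predicate is then a single term or its negation, and the class is small.

*Case 3: both lie in $\Phi$.* We first show that no rewrite has two inner arguments.

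Suppose some setting of the other arguments leaves a function that depends on both. Then $E$ is closed under one of ∨, ∧, ⊕; negations arise only in the unbalanced case, where they can be removed. Since $E$ contains all conjunctions and disjunctions of literals, it contains everything. If there is no such setting, then one setting leaves a nonconstant function of the first argument alone, and another does so for the second. Switching between them shows that $E$ is closed under "if $z_j$ then $f_1$ else $f_2$". Again it contains everything.

A derivation is thus a chain, much like a branching program of width two [4]. For a profile $a$ of the outer arguments, let $g_a$ be the resulting function of the inner argument. When there is no inner argument, $g_a$ is a constant.

We claim that if $a\succeq a'$ and $g_a$ is nonconstant, then $g_{a'}=g_a$. Suppose not. By (F2), followed by a negation if $g_a=\neg$, the set $E$ is closed under applying a fixed map $\varphi\ne\mathrm{id}$ to the value at any one point $z^*$. Starting from a constant $b$ with $\varphi(b)\ne b$, we obtain every function. This proves the claim.

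Let $stop(a)$ say that $g_a$ is constant, and put $flip(a)=g_{a^\circ}(0)$. By the claim and Proposition 14, $stop$ gives an open class and $flip$ a linear one. Moreover $g_a(y)=y\oplus flip(a)$ whenever $stop(a)=0$. A chain therefore evaluates as follows. Find the first rewrite $j$ from the root at which $stop$ holds, and output its value $g_{a_j}(0)$ plus the sum of the earlier flips. By Proposition 10(4), this gives a span-list class. Under (∗), each flip can be replaced by a constant depending only on the rewrite, so the representation is plain. □

### 3.7 Proof of Theorem 7

Decision-list classes are efficiently PAC learnable [21] and SQ learnable [12]. Span-list classes are covered by Proposition 8. A small class is agnostically learned by choosing the feature with the least empirical error. This proves the "if" directions.

Suppose the initial nonterminal is not universal. Then no nonterminal is. Suppose also that no argument of a non-symmetric aggregator has the flag ⊕. Work upwards through the strongly connected components. Attribute rewrites give small classes. Components without a cycle are covered by Propositions 14–16 and 10(5), and the others by Proposition 17. So every nonterminal is tame. We combine this with Proposition 13.

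For (a), SQ learnability implies that the initial nonterminal lacks ⊕, and hence that all nonterminals do. Both suppositions hold, and $S_\rightarrowtail$ is a plain span-list class. By Proposition 8 it is a decision-list class.

For (d), the initial nonterminal has no flags at all, so $S_\rightarrowtail$ is small. For (c), it is not universal, and the second supposition is vacuous.

For (b), we strengthen the induction to say that no nonterminal has ⊕. If this holds below a component, then Propositions 14–17 give plain representations for its members, since (∗) holds. Their classes are therefore SQ learnable. By the unconditional part of Proposition 13, they too lack ⊕. So $S_\rightarrowtail$ is a decision-list class.

It remains to replace (J) by (L) when all aggregators are finite-state. For this, require in the definitions of flags and universality that witnesses for functions of $k$ variables be constructible in time $2^{O(k)}$. The proofs of tameness remain valid, as we now check.

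Store only the attributes that matter. A connective then adds the sizes of witnesses, and an aggregator multiplies them by the length of the list. Each of our constructions uses either $2^{O(k)}$ connective steps, or $O(k)$ steps on lists of constant length, or one aggregator step on a long list. The long lists have length $2^{O(k)}$, except possibly for the counterexamples to (i), (ii) and (iv) in Proposition 15. But a symmetric finite-state $Q$ is eventually periodic in each count, with a fixed threshold and period. So any such counterexample can be shortened to length $2^{O(k)}$ and found by exhaustive search.

With this definition, the reductions in Proposition 13 learn $k$-juntas with a given table $f$ in time $2^{O(k)}m^{O(1)}$. We show that this contradicts (L), following the approach of [14]. Vardi [25] proves much sharper junta lower bounds from learning with errors. We give the simple case needed here because our $f$ must be known.

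A ciphertext $(a,b)$ is decrypted by rounding $b-\langle a,s\rangle$ modulo $q$, where $s\in\mathbb Z_q^d$ is the key. Cut the coordinates into $\lceil\sqrt d\rceil$ blocks of nearly equal length. Let $y$ list the bits of $b$ and, for each block and each possible value of $s$ on it, the bits of the partial inner product. Then $m=2^{O(\sqrt d\log d)}$, and the plaintext is a known function of $k=O(\sqrt d\log d)$ of these bits. Labelled examples can be generated with the public key. The learner therefore decrypts fresh ciphertexts in time $2^{O(\sqrt d\log d)}$. □

*Example 18.* The table classifies some one-quantifier languages on sets. The positive entries follow directly from Proposition 10. The hard entries violate (i) or (ii) in Proposition 15 for every $k$.

| Elements satisfying $p$ | $p$ a disjunction | $p$ a conjunction | $p$ a parity |
|---|---|---|---|
| at least one | decision list | hard | span list |
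| all | hard | decision list | span list |
| an even number | hard | hard | span list |
| a multiple of three | hard | hard | hard |
| a majority | hard | hard | hard |

The span-list entries have the flag ⊕, so they are not decision-list classes.

### 3.8 Arbitrary Aggregators on Lists

**Proposition 19.** *If arbitrary polynomial-time aggregators are allowed, there is a system, with ∨ as its only connective, that is not universal and does not generate a decision-list class.*

*Proof.* Take the rewrites $N\rightarrowtail proj_i\circ(W\,A\,O)$, $A\rightarrowtail att_i$ and $O\rightarrowtail att_i\mid O\vee O$. On a word of length $m^2$, the aggregator $W$ reads a tournament on $m$ vertices from the first coordinates. It reads a set $Y$ of vertices from the second coordinates of the first $m$ letters. It accepts iff $Y$ has a *winner*, a member that beats all the others. Malformed words are rejected.

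In any skeleton, fix the at most two variables that own the blanks of $proj$ and $A$. The tournament is then fixed, and $Y=Y_0\cup\bigcup_jY_{j,z_j}$. Whether $Y$ has a winner is determined by which of these sets have winners, and which sets each such winner beats. This is $O(k^2)$ bits of information. So only $2^{O(k^2)}$ functions of $k$ variables are expressed, and $N$ is not universal.

Now suppose $S_N$ is a decision-list class. Take $k$ groups of $\ell$ vertices, with one attribute for each vertex. For each transversal $T$ of the groups, there is a predicate saying that $T$ has a winner in the given tournament. For each position $j$, feature $f$ and bit $b$, consider the rectangle

$$\{T:\text{the $j$-th rule for $T$ is }(f,b)\}\times\{\text{tournaments satisfying }f\}.$$

There are $B\le(k\ell)^C$ rectangles, with $C$ independent of $k$. When they are ordered by $j$, the first one containing a pair gives its label.

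We use a standard rectangle argument (cf. [11]). Go through the rectangles in order. Whenever the undeleted part of one side has uniform measure below $1/(2B)$, delete it. This cannot succeed at every step, since some pair would then be left uncovered. At the first failure we obtain a rectangle $\mathcal T\times\mathcal X$ with constant label and both measures at least $1/(2B)$.

Fix $k>2C+1$ and let $\ell$ be large. Given at most $\sqrt\ell$ transversals, at most $k\ell^{(k+1)/2}<|\mathcal T|$ transversals have fewer than two vertices outside their union. So we can choose $\lfloor\sqrt\ell\rfloor$ members of $\mathcal T$, each with two vertices $u,v$ that lie in no earlier member.

The fewer than $2k$ edges of such a member at $u$ or $v$ can force either label. We can make $u$ a winner. Alternatively, we can let $u$ beat everything except $v$, and let $v$ lose to a third vertex. Hence $\mathcal X$ has measure at most $(1-4^{-k})^{\lfloor\sqrt\ell\rfloor}<1/(2B)$, a contradiction. □

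## 4 Discussion and Conclusion

For the rewrite systems of Definition 3, Ng's suspicion is correct when the connectives are ∧, ∨ and ¬, subject to the stated hardness assumptions. Nested sets, counting and finite-state recursion lead either to a hard problem or to one that Rivest's algorithm solves after a polynomial change of features. For statistical queries this holds unconditionally and for all connectives, and the ability to express parities is the only obstruction.

The classification has limits. Our learners need not output a predicate of the given system, and their exponents depend on that system. The lower bounds use the availability of every rewrite for every attribute, although the upper bounds pass to subsystems. Sharing of subterms matters only when a nonterminal can reach itself through an aggregator; otherwise the individuals $x^y$ can be cut off at a fixed depth and have polynomial size without it.

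Two questions remain open. The first is the PAC classification of systems that feed parities into an order-dependent fold, which is the only case of Definition 3 not covered by the proof. The second is whether the class in Proposition 19 is efficiently PAC learnable.
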